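# The Critical Width for Ill-Posedness of Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langer proved that, over networks of unrestricted width, the collocation loss of a physics-informed neural network (PINN) has infinitely many minimizers whenever it has one. We determine the width at which this sets in. Consider tanh networks of depth $L\ge3$ and a loss that depends on $N$ linear combinations of derivatives at collocation points. Then the conclusion holds from width $\sqrt{N/(L-2)}+O(1)$ on, for all operators, points and data, and this bound is optimal up to the additive constant. For quasilinear Dirichlet problems of order at least two we prove more. If the ratio of parameters to collocation points stays above one and the share of boundary points vanishes, then every function in $L^p$ is a limit of networks with exactly zero loss. Finally, we answer a question left open by Langer: for linear problems, neither a bound nor a norm penalty on the parameters restores uniqueness for all data, at any width.

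## 1 Introduction

A physics-informed neural network [16] approximates the solution of a partial differential equation (PDE) by minimizing its residual at finitely many collocation points. The derivatives are computed by automatic differentiation (AD-PINNs) or by finite differences (FD-PINNs). In both cases one would like the loss to single out one function.

Langer [11, Theorems 3.5 and 4.4] showed that it does not if the width is unrestricted. The proof adds to a minimizer a network that is invisible to the loss. For smooth activations, the first layer of this network has more neurons than there are collocation points. Networks in use are much narrower. In the Poisson experiment of [11], the construction takes 4684 neurons in one layer, whereas the trained network has width 32. The sequel [12] extends the argument to variational methods, again with unrestricted width. It is also left open in [11] whether constraining or penalizing the parameters restores uniqueness.

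Several other results bear on these questions. Doumèche, Biau and Boyer [4] construct minimizing sequences that overfit. Hosseini Dashtbayaz et al. [8] minimize the residual loss with width at least the number of collocation points. Cooper [2] computes the dimension of the set of interpolating parameters for generic labels. Non-attainment at fixed width is studied in [20]. It is also known that $O(\sqrt N)$ neurons can fit $N$ function values [9, 13, 18]. These last results lose a constant factor and do not treat differential residuals.

**Contributions of this work.** Throughout, minimizers are global, and they are called distinct if they differ as functions on the domain.

1. **Non-uniqueness at the critical width.** For tanh and similar activations and every depth $L\ge3$, Langer's conclusion holds within the fixed architecture of width $\sqrt{N/(L-2)}+O(1)$ (Theorem 3.3). The additive constant is explicit and independent of $N$ and $L$. No genericity is assumed. Width $O(\sqrt{N/L}+1)$ suffices for ReLU and for general smooth activations (Proposition 3.5).
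2. **Optimality.** The conclusion fails for the Poisson equation once the width is lowered by a constant (Corollary 3.8).
3. **Density of minimizers.** For quasilinear equations, essentially one parameter per collocation point suffices to make the loss exactly zero by a correction that is arbitrarily small in $L^p$ (Theorem 3.6). For the Poisson equation, the zero-loss set passes at this threshold from having at most one element to being asymptotically dense (Corollary 3.9).
4. **Constraints and penalties.** For linear problems, the constrained and regularized formulations have data with several minimizers. This holds for every width, every depth $L\ge2$, every bound and every penalty weight (Theorem 3.10).

Some ingredients come from earlier work. Step neurons select groups of samples in [9], and channels carrying the input and a partial sum are used in [3]. Changing a top derivative by a small steep ridge function is the basic step of convex integration [6]. Theorem 3.7 adapts the dimension count of Sontag [17]; see [5] for stable sampling of tanh networks. Theorem 3.10 uses convexity of Chebyshev sets as in [10], non-closedness as in [15], and a jump of the kind found for weight decay in [19].

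Section 2 fixes the setting. Sections 3 and 4 treat AD-PINNs and FD-PINNs. Section 5 returns to the Poisson experiment of [11], and Section 6 concludes. The network constructions are in Appendix A.

## 2 Preliminaries

### 2.1 Definitions and Notations

Let $\Omega\subset\mathbb R^d$ be a bounded domain, and let $|\cdot|$ be the Euclidean norm. A *measurement* at a point $z$ is a functional
$$\lambda(u)=\sum_{i=1}^c\sum_{|\beta|\le r}\gamma_{i\beta}D^\beta u_i(z)$$
on smooth functions $u:\mathbb R^d\to\mathbb R^c$. A *system* $\Lambda=(\lambda_1,\dots,\lambda_N)$ consists of $N\ge1$ linearly independent measurements at points of $\overline\Omega$. Its *multiplicity* $\mu$ is the largest number of them at one point. By Hermite interpolation, $\Lambda$ maps the polynomials onto $\mathbb R^N$.

Besides the theorems of Brouwer and Sard, we use three classical results.

- *Poincaré–Miranda.* A continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for each $i$, its $i$-th component has opposite signs on the two faces orthogonal to the $i$-th axis.
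- *Bunt–Motzkin* [1, Section 9.2]. If every point of $\mathbb R^N$ has exactly one nearest point in a set $S$, then $S$ is convex.
- *Hornik* [7]. If $\varsigma\in C^r(\mathbb R)$ is bounded and nonconstant, the span of the functions $\varsigma(w\cdot x+b)$ is dense in $C^r_{\rm loc}(\mathbb R^d)$.

### 2.2 Problem

As in [11], we consider
$$\mathcal F(u)=0\ \text{ in }\Omega,\qquad \mathcal B(u)=0\ \text{ on }\Gamma\subseteq\partial\Omega, \tag{1}$$
where $\mathcal F$ and $\mathcal B$ are possibly nonlinear differential operators of orders $r_{\mathcal F}$ and $r_{\mathcal B}$. Fix sets $\Omega^h\subset\Omega$ and $\Gamma^h\subset\Gamma$ with $N_{\mathcal F}$ and $N_{\mathcal B}$ points, and put $Z=\Omega^h\cup\Gamma^h$. Given observations $u^*$ on a possibly empty set $\mathcal D^h\subseteq Z$, positive weights and $\nu\ge1$, the AD-PINN loss is
$$\mathcal J^h(u)=\sum_{z\in\Omega^h}\omega_{\mathcal F}^z|\mathcal F(u)(z)|_\nu^\nu+\sum_{z\in\Gamma^h}\omega_{\mathcal B}^z|\mathcal B(u)(z)|_\nu^\nu+\sum_{z\in\mathcal D^h}\omega_{\mathcal D}^z|u(z)-u^*(z)|_\nu^\nu .$$

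The loss *factors through* $\Lambda$ if $\mathcal J^h=G\circ\Lambda$ for some function $G$. One may always take for $\Lambda$ all derivatives that occur in the loss. For a scalar linear problem without observations, one may take $\mu=1$ and $N\le N_{\mathcal F}+N_{\mathcal B}$.

### 2.3 Neural Networks

Let $\mathcal H_{L,W}$ be the set of fully connected networks $u_\theta:\mathbb R^d\to\mathbb R^c$ with activation $\sigma$, with $L-1$ hidden layers of width $W$, and with an affine output layer. The number of parameters is
$$M=(L-2)W(W+1)+(d+1)W+c(W+1).$$
This set is closed under scalar multiples, and $\mathcal H_{L,W}+\mathcal H_{L,W'}\subseteq\mathcal H_{L,W+W'}$. We let $\mathcal H_{L,0}$ be the constants and write $K=L-2$.

We call $\sigma\in C^\infty(\mathbb R)$ a *sigmoid* if:

- **(S1)** $\sigma'$ is a Schwartz function with nonzero integral;
- **(S2)** $e^s$ is a limit in $C^\infty_{\rm loc}(\mathbb R)$ of functions $A\sigma(\delta s+b)+B$.

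The logistic function satisfies $e^i\sigma(s-i)\to e^s$ as $i\to\infty$, so it and tanh are sigmoids. So is the error function, because $\sigma'(s)=e^{-s^2/2}$ gives $\sigma'(s/i-i)/\sigma'(-i)\to e^s$. Replacing $\sigma$ by $A\sigma+B$ with $A\ne0$ only reparametrizes $\mathcal H_{L,W}$ linearly. In our constructions we therefore assume $\sigma(-\infty)=0$ and $\sigma(\infty)=1$.

Let $t(x)=v\cdot x$ with $v\neq0$. Let $\tau_0<\dots<\tau_{Kn}$ avoid $t(Z)$ and satisfy $t(\overline\Omega)\subset(\tau_0,\tau_{Kn})$. These cuts define *strips* $S_k=\{\tau_{k-1}<t<\tau_k\}$. A *blockwise network* is a function
$$\Phi(x)=\sum_{j=1}^n a_j\,\sigma(w_j\cdot x+b_{jk})\qquad(x\in S_k,\ 1\le k\le Kn), \tag{2}$$
with $a_j\in\mathbb R^c$ and $w_j\in\mathbb R^d$. Only the biases depend on the strip. The value $b_{jk}=-\infty$ is allowed and deletes a term. Lemma A.1 shows that networks of width $n+d+c+4$ approximate $\Phi$ in $L^p$ and in its derivatives on $Z$, continuously in the $Kn^2$ biases.

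## 3 AD-PINN Framework

We study the three formulations of [11] in a fixed architecture. For $c_\theta,\alpha_\theta>0$ and $q\in[1,\infty]$, they are
$$\min_{\theta\in\mathbb R^M}\mathcal J^h(u_\theta),\qquad \min_{|\theta|_q\le c_\theta}\mathcal J^h(u_\theta),\qquad \min_{\theta\in\mathbb R^M}\mathcal J^h(u_\theta)+\alpha_\theta|\theta|_q .$$
They are called unconstrained, constrained and regularized. Sections 3.1–3.3 concern the first.

### 3.1 Existence of Minimizers

**Theorem 3.1.** *Let $\sigma$ be a sigmoid, $L\ge3$ and $n=W-d-c-4$. Let $\Lambda$ be a system of $N$ measurements with multiplicity $\mu<n$, and assume*
$$N\le(L-2)\,n\,(n-\mu). \tag{3}$$
*Then there is a compact set $\Theta\subset\mathbb R^M$ such that $\{\Lambda u_\theta:\theta\in\Theta\}$ contains every vector of norm at most $1/2$. In particular, $\Lambda(\mathcal H_{L,W})=\mathbb R^N$.*

*Proof.* In this proof, let $Z$ be the set of points carrying a measurement. Choose $v$ such that $t$ is injective on $Z$. Run through $Z$ in the order given by $t$, and open a new block whenever the next point would bring the current block above $n-1$ measurements. Every block but the last has at least $n-\mu$ measurements. By (3), there are at most $Kn$ blocks. Add empty blocks if necessary, and choose strips such that $S_k$ contains block $k$. Let $\Lambda_k$ and $y_k$ be the parts of $\Lambda$ and of $y\in\mathbb R^N$ that belong to this block.

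Lemma A.2 gives vectors $a_j,w_j$ independent of $k$, numbers $\eta_{jk}>0$ and linear functions $\xi_{jk}$ such that
$$\sum_j\eta_{jk}\Lambda_k(a_je^{w_j\cdot x})=0,\qquad \sum_j\xi_{jk}(y)\Lambda_k(a_je^{w_j\cdot x})=y_k .$$
Let $Q$ be the closed unit ball of $\mathbb R^N$. For large $T$, the functions $b_{jk}(y)=\log(\xi_{jk}(y)+T\eta_{jk})$ are defined and continuous on $Q$. The function that equals $\sum_ja_je^{w_j\cdot x+b_{jk}(y)}$ on $S_k$ has measurement vector $y$.

By (S2), this function is a limit of blockwise networks plus constants, locally uniformly with all derivatives and uniformly in $y\in Q$. Lemma A.1 thus yields a continuous map $\theta:Q\to\mathbb R^M$ with $|\Lambda u_{\theta(y)}-y|\le1/2$. For $|y'|\le1/2$, the map $y\mapsto y'+y-\Lambda u_{\theta(y)}$ sends $Q$ into itself. At a Brouwer fixed point, $\Lambda u_{\theta(y)}=y'$. Take $\Theta=\theta(Q)$. Scaling the output layer gives the last claim. ∎

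**Corollary 3.2.** *Let $\mathcal J^h$ factor through a system as in Theorem 3.1. Then $\mathcal J^h$ takes the same values on $\mathcal H_{L,W}$ as on all smooth functions. If (1) has a classical solution and $\mathcal D^h=\emptyset$, then some network in $\mathcal H_{L,W}$ has zero loss.*

*Proof.* Both sets of values equal $G(\mathbb R^N)$. A polynomial that matches the relevant derivatives of a solution on $Z$ has zero loss. ∎

### 3.2 Non-uniqueness of Minimizers

**Theorem 3.3 (Non-uniqueness at fixed width).** *Let $\sigma$ be a sigmoid and $L\ge3$. Let $\mathcal J^h$ factor through a system $\Lambda$ of $N$ measurements with multiplicity $\mu$, and assume*
$$W\ge\sqrt{\frac N{L-2}}+d+c+\mu+4. \tag{4}$$
*If $\mathcal J^h$ has a minimizer in $\mathcal H_{L,W}$, then it has infinitely many in $\mathcal H_{L,W}$. They form an unbounded set in $L^1(O)$ for every nonempty open $O\subseteq\Omega$.*

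*Proof.* By (4), $n-\mu\ge\sqrt{N/K}$. Hence the integer $Kn(n-\mu)$ exceeds $N$. Choose $z_0\in O$ carrying no measurement, and apply Theorem 3.1 to $\Lambda$ together with $u\mapsto u_1(z_0)$.

Let $\hat u$ be a minimizer. For every large $s$ there is $\theta_s\in\Theta$ with
$$\Lambda u_{\theta_s}=s^{-1}\Lambda\hat u,\qquad (u_{\theta_s})_1(z_0)=1/4 .$$
The networks $su_{\theta_s}$ have the same measurements as $\hat u$, so they are minimizers. They differ at $z_0$. Since $\Theta$ is compact, the $u_{\theta_s}$ have a common Lipschitz constant. Their first components are therefore at least $1/8$ on a fixed ball in $O$, and $\|su_{\theta_s}\|_{L^1(O)}\to\infty$. ∎

**Remark 3.4.** (a) The function $G$ is arbitrary. The theorem therefore also covers the discrete Deep Ritz losses, for which [12, Remark 3.6] gives no explicit architecture.

(b) If $\sigma$ is softplus or SiLU, then $\tilde\sigma(s)=\sigma(s+1)-\sigma(s)$ satisfies (S1), and $\tilde\sigma(s-i)/\tilde\sigma(-i)\to e^s$. Theorems 3.1, 3.3 and 3.6 thus hold for these activations at twice the width.

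For the other activations considered in [11, Theorem 3.5], we obtain the same order of width with a larger constant. The proof is in Appendix A.3.

**Proposition 3.5.** *Let $L\ge3$, $r=\max\{r_{\mathcal F},r_{\mathcal B},1\}$, $P=|Z|+1$ and $n=\lceil\sqrt{(r+1)P/(L-2)}\,\rceil$. Assume one of the following.*

*(i) $\sigma\in C^{n+r}(\mathbb R)$, there is $a$ with $\sigma^{(k)}(a)\ne0$ for $1\le k\le n+r$, and $W\ge(n+1)\big(\binom{d-1+r}{r}+2c\big)$.*

*(ii) $\sigma$ is ReLU, only networks that are affine near each point of $Z$ are admitted, and $W\ge cd(6n+2)$.*

*If $\mathcal J^h$ has a minimizer in $\mathcal H_{L,W}$, then it has infinitely many.*

We next ask which functions the minimizers can approximate. Let $c=1$, $\mathcal D^h=\emptyset$ and
$$\mathcal F(u)(z)=\sum_{|\beta|=r}A_\beta(z,J u(z))\,D^\beta u(z)+A_0(z,J u(z)),\qquad \mathcal B(u)=u-g, \tag{5}$$
where $Ju$ collects the derivatives of order less than $r$. We assume that $r\ge2$, that the coefficients are continuous, and that the $A_\beta$ with $|\beta|=r$ have no common zero. Examples are the Poisson, heat, viscous Burgers, Allen–Cahn and minimal surface equations. The following bound counts one condition per interior point even when the equation is nonlinear.

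**Theorem 3.6 (Density of minimizers).** *Consider (5) with arbitrary collocation sets. Let $\sigma$ be a sigmoid, $L\ge3$, $W_0\in\mathbb N_0$, $1\le p<\infty$ and*
$$W\ge W_0+\frac{\sqrt{N_{\mathcal F}}+\sqrt{2N_{\mathcal B}}}{\sqrt{L-2}}+d+8 .$$
*Then for every $\phi\in\mathcal H_{L,W_0}$ and $\varepsilon>0$ there is $u\in\mathcal H_{L,W}$ with*
$$\mathcal J^h(u)=0\qquad\text{and}\qquad\|u-\phi\|_{L^p(\Omega)}<\varepsilon .$$

*Proof. Step 1: blocks.* Put $n=W-W_0-d-5$, $n_1=\lfloor\sqrt{N_{\mathcal F}/K}\rfloor+1$ and $n_2=\lfloor\sqrt{N_{\mathcal B}/(2K)}\rfloor+1$. With $\Sigma=\sqrt{N_{\mathcal F}}+\sqrt{2N_{\mathcal B}}$, we have $n_1+2n_2\le\Sigma/\sqrt K+3$ and $N_{\mathcal F}/n_1+N_{\mathcal B}/n_2\le\sqrt K\,\Sigma$. Hence
$$n_1+2n_2\le n,\qquad \frac{N_{\mathcal F}}{n_1}+\frac{N_{\mathcal B}}{n_2}<Kn. \tag{6}$$
The width enters the rest of the proof only through (6).

Choose $v\neq0$ such that $t$ is injective on $Z$ and
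$$\kappa_z:=\sum_{|\beta|=r}A_\beta(z,J\phi(z))\,v^\beta\ne0\qquad(z\in\Omega^h).$$
This excludes only the zeros of finitely many nonzero polynomials. Run through $Z$ in the order given by $t$, and close a block as soon as it has $n_1$ interior points or $n_2$ boundary points. By (6), fewer than $Kn$ blocks are closed. So there are at most $Kn$ blocks, and we place them in separate strips $S_k$.

*Step 2: the correction.* Since $r\ge2$, the nonzero function $\sigma^{(r)}$ has integral zero and takes both signs. For $z\in\Omega^h$, let $I_z$ be a compact interval at whose endpoints $\sigma^{(r)}$ has strictly opposite signs. For $z\in\Gamma^h$, choose $I_z$ in the same way for $\sigma-\frac12$. Fix $s^\circ$ with $\sigma(s^\circ)=\frac12$. For $y\in Q=\prod_{z\in Z}I_z$ and $x\in S_k$, set
$$\begin{aligned}\Phi_y(x)={}&C\rho^{-r}\sum_{z\in\Omega^h\cap S_k}\sigma\big(\rho\,v\cdot(x-z)+y_z\big)\\&+C\sum_{z\in\Gamma^h\cap S_k}\Big[\sigma\big(\rho\,v\cdot(x-z)+y_z\big)-\sigma\big(\rho\,v\cdot(x-z)+s^\circ\big)\Big].\end{aligned}$$
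This is a blockwise network with all $w_j=\rho v$. It uses $n_1$ neurons with outer weight $C\rho^{-r}$, and $n_2$ neurons with each of the outer weights $C$ and $-C$.

Fix $C$ and let $\rho\to\infty$. All limits below are uniform in $y$. The first sum tends to zero uniformly. Each bracket is bounded and tends to zero off a hyperplane. Thus $\|\Phi_y\|_{L^p(\Omega)}\to0$.

By (S1), the term belonging to $z$ tends to zero, with its derivatives, at every other point of $Z$ in its strip. At $z\in\Omega^h$ we therefore get $J\Phi_y(z)\to0$, and $D^\beta\Phi_y(z)\to C\sigma^{(r)}(y_z)v^\beta$ for $|\beta|=r$. At $z\in\Gamma^h$ we get $\Phi_y(z)\to C(\sigma(y_z)-\frac12)$. So the residuals of $\phi+\Phi_y$ converge to
$$\mathcal F(\phi)(z)+C\kappa_z\sigma^{(r)}(y_z)\quad(z\in\Omega^h),\qquad \mathcal B(\phi)(z)+C\big(\sigma(y_z)-\tfrac12\big)\quad(z\in\Gamma^h).$$

*Step 3: exact vanishing.* Choose $C$ so large that each of these expressions has strictly opposite signs at the endpoints of $I_z$. Then fix $\rho$ so large that the residuals of $\phi+\Phi_y$ have these signs on the corresponding faces of $Q$, and that $\|\Phi_y\|_{L^p(\Omega)}<\varepsilon/2$ on $Q$.

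By Lemma A.1, we can replace $\Phi_y$ by a continuous family $u_{\theta(y)}\in\mathcal H_{L,W-W_0}$ with the same sign conditions and with $\|u_{\theta(y)}\|_{L^p(\Omega)}<\varepsilon$. The Poincaré–Miranda theorem gives $y\in Q$ at which all residuals of $u=\phi+u_{\theta(y)}$ vanish. ∎

### 3.3 Uniqueness Below the Critical Width

In this subsection $c=1$, $\mathcal D^h=\emptyset$, $\Gamma^h\neq\emptyset$ and
$$\mathcal F(u)=-\Delta u-f,\qquad\mathcal B(u)=u-g, \tag{7}$$
with $f$ real analytic on $\Omega$.

**Theorem 3.7.** *Let $\sigma$ be bounded and real analytic, $L\ge2$ and $N_{\mathcal F}\ge M+1$. For almost every choice of interior points in $\Omega^{N_{\mathcal F}}$, at most one function in $\mathcal H_{L,W}$ has zero loss, and such a function solves $-\Delta u=f$ throughout $\Omega$.*

*Proof.* Put $E(\theta,z)=\Delta u_\theta(z)+f(z)$. Suppose that $E(\theta,\cdot)$ vanishes at $z_1,\dots,z_{N_{\mathcal F}}$ but not identically. By analyticity, each zero has finite order. Hence there are multi-indices $\beta_i$ with
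$$D_z^{\beta_i}E(\theta,z_i)=0,\qquad\nabla_zD_z^{\beta_i}E(\theta,z_i)\ne0\qquad(1\le i\le N_{\mathcal F}).$$
For fixed $(\beta_i)$, these conditions define a submanifold of $\mathbb R^M\times\Omega^{N_{\mathcal F}}$ of codimension $N_{\mathcal F}$, because the Jacobian in $(z_i)$ is block diagonal with nonzero rows. Its dimension is $M+dN_{\mathcal F}-N_{\mathcal F}<dN_{\mathcal F}$, so its projection to $\Omega^{N_{\mathcal F}}$ is a null set.

Outside the countable union of these null sets, every zero-loss network solves the equation in $\Omega$. The difference of two such networks is bounded on $\mathbb R^d$, and it is harmonic there by analyticity. By Liouville's theorem it is constant, and it vanishes on $\Gamma^h$. ∎

**Corollary 3.8 (Optimality).** *Let $\sigma=\tanh$ and $L\ge3$. Consider the statement that, for every problem (7) with $N$ collocation points, a minimizer in $\mathcal H_{L,W}$ is never unique. It is*
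$$\textit{true for }\ W\ge\sqrt{\tfrac N{L-2}}+d+6,\qquad\textit{false for }\ W\le\sqrt{\tfrac N{L-2}}-\tfrac{d+3}2 .$$

*Proof.* The first part is Theorem 3.3 with $c=\mu=1$. In the second case,
$$M+2\le K\big(W^2+(d+3)W+3\big)\le K\big(W+\tfrac{d+3}2\big)^2\le N .$$
Take any $\phi\in\mathcal H_{L,W}$, and set $f=-\Delta\phi$ and $g=\phi$. Use one boundary point and $N-1$ interior points as in Theorem 3.7. Then $\phi$ is the only minimizer. ∎

**Corollary 3.9.** *Let $\sigma=\tanh$, and fix $L\ge3$ and $1\le p<\infty$. Consider (7) with $N_{\mathcal F}\to\infty$ independent uniform interior points and $N_{\mathcal B}=o(N_{\mathcal F})$. Let the widths satisfy $M/N_{\mathcal F}\to\gamma$.*

*(i) If $\gamma<1$, then almost surely, for all large $N_{\mathcal F}$, at most one function in $\mathcal H_{L,W}$ has zero loss.*

*(ii) If $\gamma>1$, then every function in $L^p(\Omega)$ is the limit, as $N_{\mathcal F}\to\infty$, of zero-loss networks in $\mathcal H_{L,W}$. This part holds for every problem (5) and every choice of points.*

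*Proof.* Part (i) is Theorem 3.7. In (ii) we have $M\sim KW^2$, so Theorem 3.6 applies with $W_0\to\infty$. The increasing union of the sets $\mathcal H_{L,W_0}$ is dense in $L^p(\Omega)$, by Hornik's theorem for the $(L-1)$-fold iterate of tanh. ∎

### 3.4 Constrained and Regularized Formulations

Let the problem be linear, with $\nu=2$, $\mathcal D^h=\emptyset$ and linearly independent collocation conditions. After absorbing the weights,
$$\mathcal J^h(u)=|\Lambda u-y|^2, \tag{8}$$
where $y\in\mathbb R^N$ contains the sampled source and boundary data. Every $y$ arises from a problem that has a polynomial solution.

**Theorem 3.10.** *Let $\sigma$ be bounded, nonconstant and real analytic. Let $L\ge2$, $W\ge1$ and $q\in[1,\infty]$.*

*(i) For every $c_\theta>0$, there are data $y$ for which the constrained problem has two distinct minimizers.*

*(ii) Let $\alpha_\theta>0$, and let $y\ne0$ be orthogonal to $\Lambda u$ for all constant $u$. Then there is $s_*>0$ such that the regularized problem with data $s_*y$ has two minimizers with different residual vectors. No choice of minimizers for the data $sy$ has residuals that are continuous at $s=s_*$.*

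*(iii) Suppose also that $\sigma$ is a sigmoid, $L\ge3$ and (4) holds. Then for every $c_\theta>0$, the constrained problem has infinitely many minimizers for a nonempty open set of data.*

Vectors $y$ as in (ii) exist whenever $N>c$. For the Poisson equation with $g=0$, every nonzero data vector qualifies.

*Proof.* For $\eta>0$, let $\varsigma(s)=\sigma(\eta\,\sigma(\cdots\eta\,\sigma(s)))$, with $L-1$ copies of $\sigma$. This function is bounded, analytic and nonconstant. Every function $a\,\varsigma(w\cdot x+b)$ with $a\in\mathbb R^c$ belongs to $\mathcal H_{L,W}$.

(i) Let $\mathcal K=\{u_\theta:|\theta|_q\le c_\theta\}$. This set is compact in $C^r_{\rm loc}$, and $[-1,1]\,\mathcal K\subseteq\mathcal K$. Suppose that the minimizer is unique for every $y$. Taking $y\in\Lambda\mathcal K$ shows that $\Lambda$ is injective on $\mathcal K$. By the Bunt–Motzkin theorem, $\Lambda\mathcal K$ is convex. Being symmetric, it contains a ball of some radius $\delta>0$ about the origin of its linear span. We claim that
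$$u\in\mathbb R\mathcal K,\quad|\Lambda u|\le\delta\quad\Longrightarrow\quad u\in\mathcal K. \tag{9}$$
Indeed, some $u'\in\mathcal K$ has $\Lambda u'=\Lambda u$. For small $\varepsilon>0$, both $\varepsilon u$ and $\varepsilon u'$ lie in $\mathcal K$. Injectivity gives $u=u'$.

Let $k\ge1$ be the order of the zero of $\varsigma-\varsigma(0)$ at $0$, and fix $a\in\mathbb R^c\setminus\{0\}$. For fixed small $\eta$ and all small $\varepsilon$, the function
$$u_\varepsilon=a\,\varepsilon^{-k}\big(\varsigma(\varepsilon x_1)-\varsigma(0)\big)$$
has hidden parameters of norm less than $c_\theta$, so it lies in $\mathbb R\mathcal K$. As $\varepsilon\to0$, it converges in $C^r_{\rm loc}$ to a nonzero multiple of $ax_1^k$. By (9) and compactness, a nonzero multiple of $ax_1^k$ agrees on $\Omega$ with a network. This is impossible, because networks are analytic and bounded on $\mathbb R^d$.

(ii) Put $m(\theta)=\langle\Lambda u_\theta,y\rangle$ and $R(\theta)=|\Lambda u_\theta|^2+\alpha_\theta|\theta|_q$. Up to a constant, the objective for the data $sy$ is $E_s=R-2sm$, and $E_s(0)=0$.

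By Hornik's theorem, $m\not\equiv0$. Changing the sign of the output layer shows that $m$ takes positive values. Moreover, $m(\theta)=O(|\theta|^2)$ near $0$. To see this, write $u_\theta(x)-u_\theta(0)$ as the output matrix times a smooth function of $(\theta,x)$ that vanishes at $\theta=0$. The constant $u_\theta(0)$ does not contribute to $m$.

For $s>0$, the set $\{E_s\le0\}$ is compact, since $\alpha_\theta|\theta|_q\le s^2|y|^2$ on it. The origin is an isolated point of this set, since $R\ge\alpha_\theta|\theta|_q$ and $m=O(|\theta|^2)$. Thus $R/(2m)$ has compact sublevel sets on $\{m>0\}$. It attains a minimum $s_*>0$ at some $\theta_*$.

Now $E_{s_*}\ge0$, with equality at $0$ and at $\theta_*$, and $\Lambda u_{\theta_*}\ne0$. For $0\le s<s_*$, the only minimizer is $0$. For $s>s_*$, every minimizer $\theta$ satisfies
$$-2(s-s_*)m(\theta)\le E_s(\theta)\le E_s(\theta_*)=-2(s-s_*)m(\theta_*).$$
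Hence $m(\theta)\ge m(\theta_*)>0$, which proves the discontinuity.

(iii) As in the proof of Theorem 3.3, the analytic map $\theta\mapsto(\Lambda u_\theta,(u_\theta)_1(z_0))$ is onto $\mathbb R^{N+1}$. By Sard's theorem its derivative has rank $N+1$ somewhere, and by analyticity this holds on a dense set. The image of $\{|\theta|_q<c_\theta\}$ therefore contains a nonempty open product $Y\times I$. For $y\in Y$, each number in $I$ is the value $u_1(z_0)$ of an admissible network with zero loss. ∎

**Remark 3.11.** The data in (ii) are necessarily exceptional. The optimal value of the regularized problem minus $|y|^2$ is concave in $y$, and $-2\Lambda u_\theta$ is a supergradient for each minimizer $\theta$. So for almost every $y$, all minimizers have the same residual vector.

## 4 FD-PINN Framework

An FD-PINN loss has the form $\mathcal J_{\rm FD}(u)=G(u|_Z)$, where $Z\subset\overline\Omega$ is the grid. By [11, Proposition 4.2], its minimizers over wide networks agree on $Z$ with minimizers of $G$. This correspondence already holds at much smaller width, but it gives no control away from the grid.

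**Corollary 4.1.** *In (i) and (ii), let $\sigma$ be a sigmoid and $L\ge3$.*

*(i) If $W\ge\sqrt{c|Z|/(L-2)}+d+2c+4$, then the restrictions to $Z$ of the minimizers in $\mathcal H_{L,W}$ are exactly the minimizers of $G$. Each has infinitely many extensions in $\mathcal H_{L,W}$.*

*(ii) If $c=1$, $1\le p<\infty$ and $W\ge W_0+\sqrt{2|Z|/(L-2)}+d+8$, then the $L^p$-closure of the extensions of any minimizer of $G$ contains $\mathcal H_{L,W_0}$.*

*(iii) Let $\mathcal J_{\rm FD}(u)=|A(u|_Z)-y|^2$ with $A$ invertible. Then Theorem 3.10 (i) and (ii) hold with $\Lambda u=A(u|_Z)$. They also hold for ReLU.*

*Proof.* For (i), apply Theorems 3.1 and 3.3 to the grid values, with $\mu=c$. For (ii), use the proof of Theorem 3.6 with a value condition at every point of $Z$. That proof does not use that $\Gamma^h$ lies on the boundary.

For (iii), the analytic case is unchanged. For ReLU, we again have $u_\theta-u_\theta(0)=O(|\theta|^2)$ on $Z$. The restrictions of single neurons span all grid functions, as ramps in a separating direction give a triangular matrix. This is all that the proof of Theorem 3.10 (ii) needs.

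For Theorem 3.10 (i), implication (9) holds as before for functions on $\overline\Omega$. Let $\bar x=\max_{\overline\Omega}x_1$. The functions $a\,\varepsilon^{-1}\max\{0,x_1-\bar x+\varepsilon\}$ lie in $\mathbb R\mathcal K$ by homogeneity and are uniformly bounded on $\overline\Omega$. By (9), a fixed nonzero multiple of each lies in $\mathcal K$. Their Lipschitz constants on $\Omega$ are unbounded, whereas $\mathcal K$ is uniformly Lipschitz. ∎

## 5 The Poisson Experiment Revisited

The AD-PINN with penalized boundary conditions in [11, Section 5.1] solves $-\Delta u=1$ on a slit square. It uses tanh with $L=8$, $W=32$, $N_{\mathcal F}=1501$ and $N_{\mathcal B}=180$. Our results apply to this architecture as it stands.

- Condition (4) holds for $W\ge25$. Zero loss is attained, and the minimizers are unbounded in $L^1$ on every open subset.
- Add the 1501 interior function values to the measurements. Then $\mu=2$, $n=25$ and $N=3182\le6\cdot25\cdot23$. By Theorem 3.1, a zero-loss network can take arbitrary prescribed values at all interior collocation points.
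- Condition (6) holds with $W_0=0$, $n=25$, $n_1=17$ and $n_2=4$. So there are zero-loss networks arbitrarily close in $L^p$ to any constant function.

These are statements about exact minimizers. They do not predict which minimizer training finds.

## 6 Conclusion

For tanh networks with at least two hidden layers, the non-uniqueness found in [11] holds for all problems from width $\sqrt{N/(L-2)}$ on, up to an additive constant, and no smaller width has this property. For quasilinear problems with a vanishing share of boundary points, the minimizers become dense in $L^p$ at the same leading-order width. A bound or a penalty on the parameters secures existence, but neither makes a linear problem well posed for all data.

Our constructions use large weights, and we have not estimated their size. We also do not determine the sharp constant for $L=2$ or for the activations of Proposition 3.5.

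## A Auxiliary Results

### A.1 Deep Realization of Blockwise Networks

**Lemma A.1.** *Let $\sigma$ be a sigmoid, $L\ge3$, $W\ge n+d+c+4$, $r\ge0$ and $1\le p<\infty$. Let $Q$ be a compact subset of a Euclidean space. For $y\in Q$, let $\Phi_y$ be given by (2), where each $b_{jk}$ is continuous in $y$ or identically $-\infty$. Then for every $\varepsilon>0$ there is a continuous $\theta:Q\to\mathbb R^M$ such that, for all $y\in Q$,*
$$\|u_{\theta(y)}-\Phi_y\|_{L^p(\Omega)}+\max_{z\in Z,\,|\beta|\le r}|D^\beta(u_{\theta(y)}-\Phi_y)(z)|\le\varepsilon .$$

The strips are divided into $K$ groups of $n$, and the neurons are used twice. On group $\ell-1$, layer $\ell$ evaluates the terms of (2). On group $\ell$, the same neurons act as steps, from which layer $\ell+1$ reads its biases.

*Proof.* By (S1), we may replace the biases $-\infty$ by a large negative number.

*Step 1: realizable signals.* A *signal* is a function $\zeta$ on $Q\times\bigcup_kS_k$ whose restriction to each $Q\times S_k$ extends to $Q\times\mathbb R^d$ with jointly continuous $x$-derivatives of all orders. We use the seminorm
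$$\|\zeta\|=\sup_{y\in Q}\Big(\|\zeta(y,\cdot)\|_{L^p(\Omega)}+\max_{z\in Z,\,|\beta|\le r}|D^\beta\zeta(y,z)|\Big).$$
A tuple of signals is *$\ell$-realizable* if it is a limit of networks with $\ell$ hidden layers of width $W$ whose parameters are continuous in $y$. The tuple $x$ is $0$-realizable. Two rules hold.

- **(R1)** Limits of $\ell$-realizable tuples are $\ell$-realizable. So are their images under affine maps with coefficients continuous in $y$.
- **(R2)** Applying $\sigma$ to an $\ell$-realizable tuple with at most $W$ entries gives an $(\ell+1)$-realizable tuple.

Rule (R2) holds because $\zeta\mapsto\sigma(\zeta)$ is continuous for $\|\cdot\|$, by the chain rule and the Lipschitz continuity of $\sigma$.

Extend the cuts to an increasing sequence $\tau_k$, $-n\le k\le(K+1)n$. Put
$$\chi_k=\mathbf 1_{\{t>\tau_k\}},\qquad\psi_\ell=1-\chi_{\ell n},\qquad e_\ell=\psi_\ell-\psi_{\ell-1}.$$
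On the strips, $\psi_\ell$ is the indicator of the first $\ell$ groups, and $e_\ell$ is that of group $\ell$. In particular, $\psi_{-1}=\psi_0=e_0=0$ and $\psi_K=1$.

Fix $s_0$ with $\sigma'(s_0)\neq0$. For every signal $\zeta$ and every indicator $e$ of a union of strips,
$$\begin{aligned}
\frac{\sigma(s_0+\varepsilon\zeta)-\sigma(s_0)}{\varepsilon\sigma'(s_0)}&\to\zeta&&(\varepsilon\to0),\\
\sigma(T(t-\tau_k))\to\chi_k,\qquad\sigma(\zeta-T(1-e))&\to e\,\sigma(\zeta)&&(T\to\infty),\\
\sigma\big(\zeta+\exp(\rho(t-\tau_k))\big)&\to(1-\chi_k)\sigma(\zeta)+\chi_k&&(\rho\to\infty).
\end{aligned}\tag{10}$$
The $L^p$ parts follow by bounded convergence. The derivative parts follow from the chain rule and (S1). For the last line, let $z\in Z$ and $E=\exp(\rho(t(z)-\tau_k))$. The derivatives of the exponential at $z$, up to order $r$, are $O(\rho^rE)$. If $t(z)<\tau_k$, they tend to zero. If $t(z)>\tau_k$, they grow at most polynomially in $E$, while $\sigma^{(i)}(\zeta+E)$ decays faster than every power of $E$ for $i\ge1$.

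*Step 2: the state of a layer.* Let $\pi_j=w_j\cdot x+b_{jk}(y)$ on $S_k$, so that $\Phi=\sum_ja_j\sigma(\pi_j)$. Put
$$h_{\ell,j}=e_{\ell-1}\,\sigma(\pi_j)+\chi_{(\ell-1)n+j}\qquad(1\le j\le n).$$
We claim that, for $1\le\ell\le K+1$ and every $\rho>0$, the tuple
$$X_\ell(\rho)=\big(x,\ \exp(\rho t),\ \psi_{\ell-2},\psi_{\ell-1},\psi_\ell,\ \psi_{\ell-2}\Phi,\ h_{\ell,1},\dots,h_{\ell,n}\big)$$
is $\ell$-realizable. It has $n+d+c+4$ scalar entries. One affine function of it is
$$F_\ell:=\psi_{\ell-2}\Phi+\sum_ja_jh_{\ell,j}=\psi_{\ell-1}\Phi+\sum_ja_j\chi_{(\ell-1)n+j}.$$
Thus $F_\ell=\Phi$ on the first $\ell-1$ groups. In particular $F_{K+1}=\Phi$, so the claim proves the lemma.

For $\ell=1$ we have $\psi_{-1}\Phi=0$ and $h_{1,j}=\chi_j$. By (10) and (S2), each entry of $X_1(\rho)$ is obtained from $x$ with one neuron.

*Step 3: induction.* Assume the claim for some $\ell\le K$, and put $k_0=(\ell-1)n$. On group $\ell$ we have $h_{\ell,i}=\chi_{k_0+i}$. By telescoping,
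$$\tilde\pi_j:=w_j\cdot x+b_{j,k_0+1}+\sum_{i=1}^{n-1}(b_{j,k_0+i+1}-b_{j,k_0+i})\,h_{\ell,i}$$
equals $\pi_j$ on that group. Apply (R1) and (R2) to $X_\ell(\rho')$ to form the following neurons.

- Use $d+4$ neurons to obtain $x$, $\exp(\rho t)$ and $\psi_{\ell-1},\psi_\ell,\psi_{\ell+1}$ from $x$, as in the first layer.
- Use the $n$ neurons $\sigma\big(\tilde\pi_j-T(1-e_\ell)+\exp(\rho'(t-\tau_{\ell n+j}))\big)$.
- Use the $c$ neurons $\sigma\big(s_0+\varepsilon F_\ell-T(1-\psi_{\ell-1})\big)$, taken componentwise.

All arguments are affine in $X_\ell(\rho')$. Let first $\rho'\to\infty$ and then $T\to\infty$. By (10), the second family converges to
$$(1-\chi_{\ell n+j})\,e_\ell\,\sigma(\pi_j)+\chi_{\ell n+j}=h_{\ell+1,j},$$
where we used $e_\ell\chi_{\ell n+j}=0$. The third family converges to $\psi_{\ell-1}\sigma(s_0+\varepsilon\Phi)$. Subtract $\sigma(s_0)\psi_{\ell-1}$, which the first family provides. Divide by $\varepsilon\sigma'(s_0)$ and let $\varepsilon\to0$. This gives $\psi_{\ell-1}\Phi$. By (R1), $X_{\ell+1}(\rho)$ is $(\ell+1)$-realizable. ∎

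### A.2 Interpolation by Positive Sums of Exponentials

**Lemma A.2.** *Let $n\ge2$, and let $\Lambda_1,\Lambda_2,\dots$ be finitely many, possibly empty, systems with at most $n-1$ measurements each. There are $a_1,\dots,a_n\in\mathbb R^c$ and $w_1,\dots,w_n\in\mathbb R^d$ with the following property. For every $k$, the vectors $\Lambda_k(a_je^{w_j\cdot x})$ span the range of $\Lambda_k$ and satisfy a linear relation with strictly positive coefficients.*

*Proof.* After adding evaluations at new points, we may assume that each system has exactly $m=n-1$ measurements. Let $r$ bound their orders, and put $R=r+2$ and
$$w(s)=(s,s^R,\dots,s^{R^{d-1}}),\qquad a(s)=(1,s^{R^d},\dots,s^{(c-1)R^d}).$$
For a measurement $\lambda$ at $z$,
$$\lambda\big(a(s)e^{w(s)\cdot x}\big)=e^{w(s)\cdot z}\sum_{i,\beta}\gamma_{i\beta}\,s^{(i-1)R^d+\beta_1+\beta_2R+\dots+\beta_dR^{d-1}}.$$
The exponents in the sum are distinct, so the polynomial vanishes only if $\lambda=0$.

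Let $H_k(s)=\Lambda_k(a(s)e^{w(s)\cdot x})\in\mathbb R^m$. A nontrivial combination of its components has the form $\sum_zP_z(s)e^{w(s)\cdot z}$, with polynomials $P_z$ not all zero. For $z\ne z'$, the polynomial $w(s)\cdot(z-z')$ is nonconstant. Hence one nonzero term dominates as $s\to\infty$. The components of $H_k$ are thus linearly independent analytic functions, and their Wronskian is not identically zero. Choose $\bar s$ at which none of these finitely many Wronskians vanishes.

For $s_1<\dots<s_m$, the quotient
$$\det\big(H_k(s_1),\dots,H_k(s_m)\big)\Big/\prod_{i<j}(s_j-s_i)$$
is a determinant of divided differences. As all $s_i\to\bar s$, it tends to a positive multiple of the Wronskian at $\bar s$. Fix $s_1<\dots<s_n$ close to $\bar s$. Let $\delta_{jk}$ be the determinant of $H_k(s_1),\dots,H_k(s_n)$ with the $j$-th vector omitted. For each $k$, the numbers $\delta_{1k},\dots,\delta_{nk}$ are nonzero and have one sign. Cramer's rule gives $\sum_j(-1)^j\delta_{jk}H_k(s_j)=0$. Take $a_j=(-1)^ja(s_j)$, $w_j=w(s_j)$ and the coefficients $|\delta_{jk}|$. ∎

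### A.3 Proof of Proposition 3.5

Add a point $z_0\in\Omega\setminus Z$ to $Z$, so that there are $P$ points. It suffices to reproduce the derivatives of a minimizer up to order $r$ at the original points, with an arbitrary value at $z_0$.

(i) Let $\Lambda$ consist of all derivatives up to order $r$ at the $P$ points. After a linear change of variables, $x_1$ separates the points. Put
$$I=\{\gamma\in\mathbb N_0^d:\gamma_1\le n,\ \gamma_2+\dots+\gamma_d\le r\},\qquad V=\operatorname{span}\{x^\gamma:\gamma\in I\}.$$
Then $|I|=(n+1)\binom{d-1+r}r$. Given $y$, expand the prescribed Taylor polynomials in the monomials of $x_2,\dots,x_d$. Interpolate each coefficient in $x_1$ to order $r$ by a polynomial of degree less than $(r+1)P\le Kn^2$. This gives a polynomial
$$U_y=\sum_{k<Kn}s^kq_k,\qquad s=x_1^n,\quad q_k\in V^c,$$
which is linear in $y$ and satisfies $\Lambda U_y=y$. We evaluate it by the scheme of Paterson and Stockmeyer [14].

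Use realizability as in Lemma A.1, with $C^r$ signals and without the $L^p$ term. Then (R1) and (R2) hold for the present $\sigma$. For $\gamma\in I$, Taylor's theorem with Peano remainder gives
$$\varepsilon^{-|\gamma|}\sum_{\gamma'\le\gamma}(-1)^{|\gamma-\gamma'|}\binom\gamma{\gamma'}\sigma(a+\varepsilon\gamma'\cdot x)\to\sigma^{(|\gamma|)}(a)\,x^\gamma\quad\text{in }C^r_{\rm loc}.$$
So $|I|$ neurons turn $x$ into a basis of $V$, and $V$ contains the coordinates of $x$.

The same formula for $\sigma'$ in one variable expresses $1,s,\dots,s^n$ as limits of combinations of $\sigma'(a+\varepsilon is)$, $0\le i\le n$. Hence, for any signals $q_0',\dots,q_n'$, the sum $\sum_{k\le n}s^kq'_k$ is a limit of sums $\sum_{i\le n}\sigma'(a+\varepsilon is)\zeta_i$, with $\zeta_i$ linear in the $q'_k$. Each product needs two neurons per component, since
$$\sigma'(\pi)\zeta=\lim_{\eta\to0}\eta^{-1}\big(\sigma(\pi+\eta\zeta)-\sigma(\pi)\big).$$

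Put $B_0=0$ and $B_\ell=s^nB_{\ell-1}+\sum_{k<n}s^kq_{(K-\ell)n+k}$. By induction, a basis of $V$ together with $B_\ell$ is $(\ell+1)$-realizable at width $|I|+2c(n+1)$. Since $B_K=U_y$, the fixed point argument of Theorem 3.1 shows that $\Lambda$ maps $\mathcal H_{L,W}$ onto its target space.

(ii) Choose a basis $v_1,\dots,v_d$ of $\mathbb R^d$ such that each $v_k\cdot x$ separates the points. Arbitrary affine germs at the $P$ points are attained by $u_i(x)=\sum_kf_{ik}(v_k\cdot x)$, where each $f_{ik}$ is a linear spline with at most $2P$ breakpoints. By [3, Theorem 3.1], a linear spline on a compact interval with at most $6n^2m$ breakpoints is a ReLU network of width $6n+2$ with at most $2m$ hidden layers. For $m=\lfloor(L-1)/2\rfloor$ we have $6n^2m\ge3Kn^2\ge2P$. Run the $cd$ networks in parallel, adding identity layers as needed. ∎
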